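\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\cip}{\perp\!\!\!\perp}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}

\begin{document}

\title{Root-$n$ consistent linear instrumental variable estimation when all working models are misspecified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Double-robust instrumental variable (IV) estimators are consistent when a working model for the IV or one for the outcome is correct. When both are wrong, their bias is proportional to the product of the two errors. We show that this bias can be removed altogether when the exposure is binary, or merely bounded, and the IV has additive noise that is independent of the covariates. The law of the noise may be unknown, and no model for the exposure or the outcome is needed. Let $r$ bound the misspecification of the working mean of the IV, and let $s$ be the strength of the IV. For bounded noise, the exposure effect is uniformly estimable at rate $n^{-1/2}$ for every fixed $r$ below a constant multiple of $s^{3/2}$. This threshold is sharp: above another such multiple, no estimator is uniformly consistent. For sub-Gaussian noise, including normal noise, the unavoidable bias is doubly exponentially small in $s/r$, and root-$n$ estimation is possible as soon as $r$ decreases at any polynomial rate. For noise with exponential tails, the usual bias of order $r/s$ cannot be improved.

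\section{Introduction}

Covariate adjusted IV analyses typically use three working models: for the exposure $X$, for the IV $Z$, and for the dependence of the outcome $Y$ on the covariates $C$. G-estimators are consistent if either of the last two is correct (Robins, 1994; Okui et al., 2012). Vansteelandt and Didelez (2015) asked what can be done in the realistic case where all three are wrong. Building on Vermeulen and Vansteelandt (2015), they proposed estimators that limit the bias, but did not expect that it could be avoided. They left open how misspecification and weakness of the IV should be handled jointly. They also stressed that binary exposures tend to have a nonlinear first stage, which they exploited to gain efficiency.

Later work largely supports their caution. Debiased machine learning estimators have an error of order $n^{-1/2}$ plus the product of two nuisance errors (Chernozhukov et al., 2018). Such a product appears in minimax lower bounds for related problems (Balakrishnan et al., 2023; Gu et al., 2026; Hu and Simchi-Levi, 2026). The main exception, and the work closest to ours, concerns partially linear regression, where $X=Z$. If $Z$ has independent noise with a nonzero cumulant of order $k+1$, the bias there can be reduced to order $k$ in the nuisance errors (Mackey et al., 2018; Jin et al., 2025). For normal noise, Jin et al.\ (2025) show that the product bound is optimal up to logarithms. Under misspecification of a fixed size, none of these error bounds tends to zero.

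In this article we show that boundedness of the exposure is itself a source of robustness. It forces enough nonlinearity in the first stage to separate the exposure effect from residual confounding. Nonlinear first stages have been used for identification before. Guo et al.\ (2022) assume that the first stage lies outside a specified space of violations, and Eckles et al.\ (2020) combine a threshold rule with a known noise law. We assume nothing about the shape of the first stage, and require only the ordinary condition that IV and exposure are correlated.

Section \ref{sec:model} introduces the model. Section \ref{sec:bounded} contains our main result, which determines, up to an absolute constant, how much misspecification can be tolerated at no cost in rate when the noise is bounded. Section \ref{sec:unbounded} determines the unavoidable bias for unbounded noise. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

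\section{Linear instrumental variable models}\label{sec:model}

We observe $n$ independent copies of $(C,Z,X,Y)$, where $C\in\mathbb{R}^d$ and the other variables are scalar. The linear structural mean model with constant effect $\psi^*$ imposes the restriction
\begin{equation}\label{model}
E(Y-\psi^*X\mid Z,C)=\omega(C)
\end{equation}
on the observed data, with $\omega$ unspecified (Robins, 1994). We assume that
\begin{equation}\label{bounds}
0\le X\le 1,\qquad E(Y^2\mid Z,C)\le 1,\qquad |\psi^*|\le 1,
\end{equation}
so that $|\omega|\le2$. Other finite bounds can be handled by rescaling. For the IV we assume that
\begin{equation}\label{loc}
Z=g(C)+\eta,\qquad \eta\cip C,\qquad E(\eta)=0,
\end{equation}
where both $g$ and the law of the noise $\eta$ are unknown. Of the customary normal linear model for a continuous IV, this retains only the independence of the noise.

Let $\tilde g$ be a working version of $g$. We treat it as fixed; it may have been fitted on separate data. Write
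\[
\Delta=g(C)-\tilde g(C),\qquad R=Z-\tilde g(C)=\eta+\Delta .
\]
Misspecification and instrument strength are measured by constants $0<r\le s\le 1/2$ such that
\begin{equation}\label{rs}
|\Delta|\le r\ \text{ almost surely},\qquad |\Cov(\eta,X)|\ge s .
\end{equation}
Here $\Cov(\eta,X)=E\{\Cov(Z,X\mid C)\}$. Among the laws satisfying (\ref{model})--(\ref{rs}), we distinguish three nested classes:
\begin{align*}
\cP_b(r,s):&\quad |\eta|\le 1 &&\text{(bounded noise)},\\
\cP_g(r,s):&\quad E(e^{t\eta})\le e^{t^2/2}\ \text{for all real }t &&\text{(sub-Gaussian noise)},\\
\cP_e(r,s):&\quad E(e^{|\eta|/2})\le 2 &&\text{(exponential tails)}.
\end{align*}
No smoothness is imposed on $g$, $\omega$ or $E(X\mid Z,C)$. Following Robins and Ritov (1997), we express that these functions cannot be learned by smoothing through the minimax risk
\[
\cR_n(\cP)=\inf_{\hat\psi}\sup_{P\in\cP}E_P|\hat\psi-\psi^*(P)|,
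\]
where the infimum is over all estimators. This risk is non-increasing in $n$, and we call its limit $\cR_\infty(\cP)$ the {\em unavoidable bias}.

For comparison, the G-estimator that solves $\sum_iR_i\{Y_i-\tilde\omega(C_i)-\psi X_i\}=0$, with working outcome function $\tilde\omega$, has asymptotic bias $E[\Delta\{\omega(C)-\tilde\omega(C)\}]/E(RX)$. This can be of order $r/s$ in each of the three classes.

\section{Estimation without reliance on a correct working model}\label{sec:bounded}

\subsection{Estimating equations that remain unbiased}

For sub-Gaussian noise and complex $t$, define the observable transforms
\[
M(t)=E(e^{tR}),\qquad M_X(t)=E(Xe^{tR}),\qquad M_Y(t)=E(Ye^{tR}),
\]
with sample versions $\hat M,\hat M_X,\hat M_Y$, and the unobserved transforms
\[
H(t)=E(e^{t\eta}),\qquad L(t)=E(e^{t\Delta}),\qquad W(t)=E\{\omega(C)e^{t\Delta}\}.
\]
All are entire functions. By (\ref{model}) and (\ref{loc}),
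\begin{equation}\label{factor}
M=HL,\qquad M_Y-\psi^*M_X=HW .
\end{equation}
At a zero $t_0$ of $H$, the estimating function $e^{t_0R}(Y-\psi^*X)$ therefore has mean zero, whatever $\Delta$ and $\omega$ are. That such a zero annihilates all shifts is classical in the theory of incomplete location families (see e.g.\ Mattner, 1993). We claim no novelty for this device or for its use when $X=Z$.

Such zeros can be located from the data. In the strip $|\mathrm{Im}\,t|<\pi/(2r)$, the function $L$ has positive real part, so that $M$ and $H$ have the same zeros.

\begin{prop}\label{prop:can} {\em Asymptotically normal estimation under fixed misspecification}\\
Let $P\in\cP_g(r,s)$. Suppose that $M$ has a simple zero $t_0$ with $|\mathrm{Im}\,t_0|<\pi/(2r)$ and $M_X(t_0)\ne0$. With probability tending to one, $\hat M$ has a unique zero $\hat t$ in a small fixed disc around $t_0$. The estimator $\mathrm{Re}\{\hat M_Y(\hat t)/\hat M_X(\hat t)\}$ is consistent for $\psi^*$ and asymptotically normal, with influence function
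\[
\mathrm{Re}\left[\frac{e^{t_0R}\{Y-\psi^*X-W(t_0)/L(t_0)\}}{M_X(t_0)}\right].
\]
\end{prop}

To illustrate, let $\eta$ be uniform on $[-1,1]$ and let $X$ be binary with $E(X\mid Z,C)=(1+\eta)/2$. Let $(\Delta,\omega)$ equal $\pm(r,1/2)$ with equal probabilities, and take $\tilde\omega=0$. The G-estimator of Section \ref{sec:model} has asymptotic bias $3r$. Proposition \ref{prop:can} applies with $t_0=i\pi$ and gives no asymptotic bias for any $r<1/2$.

\subsection{The breakdown radius}

Proposition \ref{prop:can} assumes that a usable zero exists. In IV models this is the main difficulty. The first stage is arbitrary, so $M_X$ may vanish at the zeros of $H$. Zeros may also be multiple, or too remote to be told apart from those of $L$. Our main result shows when boundedness of $X$ overcomes all these obstacles.

For $T>0$, let $d_T(P_1,P_2)$ be the largest absolute difference between the corresponding transforms $M,M_X,M_Y$ of two laws on the disc $|t|\le T$. Given a class $\cP$, let $\hat P\in\cP$ minimise the distance $d_T$ to the empirical law, up to $n^{-1/2}$. The search can be confined to a countable dense subset of $\cP$. We call $\psi^*(\hat P)$ the minimum distance estimator.

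\begin{thm}\label{thm:main} {\em Sharp breakdown radius for bounded noise}\\
There are absolute constants $c_0,c_1,c_2,s_0>0$ for which the following holds.
\begin{enumerate}
\item[(a)] If $r\le c_1s^{3/2}$, then
\[
c_0\,n^{-1/2}\le \cR_n\{\cP_b(r,s)\}\le K(s)\,n^{-1/2}\qquad\text{for all }n,
\]
where $K(s)$ depends only on $s$. The upper bound is attained by the minimum distance estimator, with $T$ depending only on $s$.
\item[(b)] If $s\le s_0$ and $r\ge c_2s^{3/2}$, then $\cR_\infty\{\cP_b(r,s)\}>0$.
\item[(c)] For each $s$ there is $\varepsilon(s)>0$ such that the conclusion of (a) also holds when $|\Delta|\le r$ is replaced by $|\Delta|\le1$ and $E|\Delta|\le\varepsilon(s)$.
\end{enumerate}
\end{thm}

The unavoidable bias thus does not grow in proportion to the misspecification. It is exactly zero up to a radius of order $s^{3/2}$. The exponent quantifies how a weak IV reduces the tolerance for misspecification. By (c), a working mean with bounded error that is consistent on average suffices for root-$n$ estimation, however slowly it converges and whatever the outcome model.

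The exponent comes from an inequality of Bernstein type for entire functions (Lemma \ref{lem:bern}). The construction in Appendix B shows that this inequality is sharp.

\section{Robustness under unbounded noise}\label{sec:unbounded}

\subsection{Sub-Gaussian noise}

For normal noise, $H$ has no zeros. Boundedness of $X$ can nevertheless be exploited. Let $\kappa_j(X)$ and $\kappa_j(Y)$ be the $j$th derivatives at zero of $M_X/M$ and $M_Y/M$. These are the joint cumulants of $X$, respectively $Y$, with $j$ copies of $R$. By (\ref{factor}), $\kappa_j(Y)-\psi^*\kappa_j(X)$ is of order $r^j$. This suggests the estimator
\begin{equation}\label{cum}
\hat\psi_{k,J}=\frac{\sum_{j=k}^J\hat\kappa_j(X)\hat\kappa_j(Y)}{\sum_{j=k}^J\hat\kappa_j(X)^2},
\end{equation}
based on sample cumulants and truncated to $[-1,1]$, with $0/0=0$. Cumulant ratios go back to Geary (1942), and (\ref{cum}) is related to the estimators of Jin et al.\ (2025). Those methods assume that a particular cumulant is nonzero. Here no such assumption is needed: $M_X/M$ takes values in $[0,1]$ on the real line, and so cannot be a non-constant polynomial.

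\begin{thm}\label{thm:gauss} {\em Robustness of every order, and the unavoidable bias}
\begin{enumerate}
\item[(a)] For every $k\ge1$ there are $J$ and $K$, depending only on $k$ and $s$, such that for all $r\le s$ and all $n$,
\[
\sup_{P\in\cP_g(r,s)}E_P|\hat\psi_{k,J}-\psi^*|\le K\,(n^{-1/2}+r^k).
\]
\item[(b)] There are absolute constants $c_3,c_4,c_5,s_0>0$ such that, for $r\le s\le s_0$,
\[
\exp\{-\exp(c_3s/r)\}\le\cR_\infty\{\cP_g(r,s)\}\le c_4\exp\{-\exp(c_5s/r)\}.
\]
The lower bound holds even when $\eta$ is known to be standard normal.
\end{enumerate}
\end{thm}

By (a), root-$n$ estimation is possible without an outcome model whenever $r=O(n^{-\epsilon})$ for some $\epsilon>0$. The product bound would require $r=O(n^{-1/2})$. The barrier that Jin et al.\ (2025) established for normal noise, with the unbounded exposure $X=Z$, therefore disappears for every bounded exposure. By (b), the breakdown radius is now zero, but the remaining bias is doubly exponentially small.

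\subsection{Noise with exponential tails}

\begin{prop}\label{prop:exp} {\em Optimality of the usual bias under exponential tails}\\
If $r\le s\le1/7$, then $r/(16s)\le\cR_\infty\{\cP_e(r,s)\}\le4r/s$. The upper bound is attained by the ratio of the sample covariances of $R$ with $Y$ and with $X$, truncated to $[-1,1]$.
\end{prop}

Tails lighter than exponential are therefore essential for the gains in Theorems \ref{thm:main} and \ref{thm:gauss}.

\section{Discussion}

With a bounded exposure and independent noise in the IV, the bias due to misspecification of all working models is governed by the tails of the noise. It vanishes below a sharp radius for bounded noise, is doubly exponentially small for sub-Gaussian noise, and is linear in the misspecification for exponential tails.

These results have limitations. The independence in (\ref{loc}) is a substantive assumption. It excludes heteroscedastic IVs, and in particular dichotomous IVs whose probability varies with the covariates; for dichotomous $X=Z$, the product term is unavoidable (Jin et al., 2025, Theorem 3.1). Constancy of the exposure effect is also essential to our arguments. The constants that depend on $s$ are obtained by compactness and may be very large, so the risk bounds do not cover IVs whose strength shrinks with $n$. Finally, the minimum distance estimator is not a practical algorithm, and we have not shown it to be asymptotically normal. The estimators in Proposition \ref{prop:can} and (\ref{cum}) are easy to compute, but their finite-sample performance remains to be studied.

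\section*{References}

\begin{description}
\item Balakrishnan, S., Kennedy, E.H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econometrics Journal}, {\bf 21}, C1--C68.
\item Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
\item Geary, R.C. (1942). Inherent relations between random variables. {\it Proceedings of the Royal Irish Academy A}, {\bf 47}, 63--76.
\item Gorenflo, R., Kilbas, A.A., Mainardi, F. and Rogosin, S.V. (2014). {\it Mittag-Leffler Functions, Related Topics and Applications}. Springer.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
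\item Guo, Z., Zheng, M. and B\"uhlmann, P. (2022). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.
\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\it Random Structures and Algorithms}, {\bf 30}, 307--358.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. {\it Proceedings of the 35th International Conference on Machine Learning}.
\item Mattner, L. (1993). Some incomplete but boundedly complete location families. {\it Annals of Statistics}, {\bf 21}, 2158--2162.
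\item Nevai, P. and Totik, V. (1986). Weighted polynomial inequalities. {\it Constructive Approximation}, {\bf 2}, 113--127.
\item Okui, R., Small, D.S., Tan, Z. and Robins, J.M. (2012). Doubly robust instrumental variable regression. {\it Statistica Sinica}, {\bf 22}, 173--205.
\item Robins, J.M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. {\it Communications in Statistics: Theory and Methods}, {\bf 23}, 2379--2412.
\item Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\it Statistics in Medicine}, {\bf 16}, 285--319.
\item Vansteelandt, S. and Didelez, V. (2015). Robustness and efficiency of covariate adjusted linear instrumental variable estimators. arXiv preprint.
\item Vermeulen, K. and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. {\it Journal of the American Statistical Association}, {\bf 110}, 1024--1036.
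\end{description}

\section*{Appendix A: Upper Bounds}

In both appendices, $z=x+iy$. Unless stated otherwise, $K$ and $c$ are positive absolute constants that may change from line to line.

\medskip
{\em Proof of Proposition \ref{prop:can}:}
The sample transforms and their derivatives converge locally uniformly, so the claim about $\hat t$ follows from Hurwitz's theorem. A Taylor expansion gives $\hat t-t_0=-\hat M(t_0)/M'(t_0)+o_P(n^{-1/2})$. By (\ref{factor}) and $H(t_0)=0$, the derivatives of $M$ and of $M_Y-\psi^*M_X$ at $t_0$ are $H'(t_0)L(t_0)$ and $H'(t_0)W(t_0)$. Hence
\[
(\hat M_Y-\psi^*\hat M_X)(\hat t)=(\hat M_Y-\psi^*\hat M_X)(t_0)-\frac{W(t_0)}{L(t_0)}\hat M(t_0)+o_P(n^{-1/2}).
\]
Divide by $\hat M_X(\hat t)\to M_X(t_0)$ and take real parts. $\square$

\begin{lemma}\label{lem:bern} {\em An inequality of Bernstein type}\\
Let $H$ be the moment generating function of a variable with values in $[-1,1]$, and let $0<b\le1$. If $N$ is entire and $|H(z)N(z)|\le e^{b|x|}H(x)$ for all $z$, then $|N'(0)|\le Kb^{2/3}$.
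\end{lemma}

{\em Proof:}
On the real line, $\Lambda=\log H$ is convex with $|\Lambda'|\le1$. Put $u=\log^+|N|$ and $v(z)=\Lambda(x)-\log|H(z)|$. Then $u$ is subharmonic, $v\ge0$, and $0\le u\le b|x|+v$.

{\em Step 1: discs centred on the real line.} For real $x_0$ and $a>0$, let
\[
Q=2a\{\Lambda'(x_0+2a)-\Lambda'(x_0-2a)\}.
\]
On the circle $|z-x_0|=2a$, the function $\Lambda(x)$ exceeds its tangent at $x_0$ by at most $Q$, so its mean is at most $\Lambda(x_0)+Q$. The mean of $\log|H|$ is at least $\Lambda(x_0)$ by subharmonicity. The mean of $v$ is therefore at most $Q$. The Poisson kernel is at most 3 within half the radius, so
\begin{equation}\label{disc}
u(z)\le 3\{b(|x_0|+2a)+Q\}\qquad\text{for }|z-x_0|\le a .
\end{equation}
Taking $x_0=0$ shows that $u(z)\le K|z|$ everywhere.

{\em Step 2: thin wedges.} Let $\lambda=b^{1/3}/8$. Apply (\ref{disc}) with $x_0=\pm\rho$ and $a=\lambda\rho$. For $|\theta|\le\lambda$ this gives
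\[
u(\pm\rho e^{i\theta})\le q(\rho):=4b\rho+6\lambda\rho D(\rho),\qquad
D(\rho)=\int_{(1-2\lambda)\rho\le|x|\le(1+2\lambda)\rho}\Lambda''(x)\,dx .
\]
Since $\int\Lambda''\le2$, Fubini's theorem yields
\begin{equation}\label{Dint}
\int_0^\infty D(\rho)\frac{d\rho}{\rho}\le2\log\frac{1+2\lambda}{1-2\lambda}\le10\lambda .
\end{equation}

{\em Step 3: the remaining sectors.} Let $\rho_0=b^{-2/3}$ and $\beta=\pi/(\pi-2\lambda)$. The map $\zeta=(ze^{-i\lambda}/\rho_0)^\beta$ sends the sector $\lambda<\arg z<\pi-\lambda$ onto the upper half-plane. By Step 1, $u=o(|\zeta|)$ at infinity. By the Phragm\'en--Lindel\"of principle, $u$ is thus at most the Poisson integral of its boundary values. At a real point $\xi$, these are at most $q(\rho_0|\xi|^{1/\beta})$.

Let $\mathcal{A}$ be the annulus $\rho_0\le|z|\le2\rho_0$. On its intersection with the sector, $|\zeta|\le3$, and the Jacobian of $z/\rho_0\mapsto\zeta$ is bounded above and below. The area integral of $\mathrm{Im}\,\zeta/|\zeta-\xi|^2$ over the upper half of the disc $|\zeta|\le3$ is at most $K/(1+\xi^2)$. Hence $\rho_0^{-2}$ times the area integral of $u$ over this part of $\mathcal{A}$ is at most
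\begin{align*}
K\int_0^\infty\frac{q(\rho_0\xi^{1/\beta})}{1+\xi^2}\,d\xi
&\le Kb\rho_0\int_0^\infty\frac{\xi^{1-2\lambda/\pi}}{1+\xi^2}\,d\xi
+K\lambda\rho_0\int_0^\infty D(\rho_0\xi^{1/\beta})\frac{d\xi}{\xi}\\
&\le K\rho_0\,(b/\lambda+\lambda^2)\le K,
\end{align*}
where we used $\xi^{1+1/\beta}\le1+\xi^2$ and (\ref{Dint}). The lower sector is treated in the same way. By Step 2 and (\ref{Dint}), the wedges contribute at most $K\rho_0(b\lambda+\lambda^3)\le K$.

The average of $u$ over $\mathcal{A}$ is thus at most $K$, and so is its mean over some circle centred at zero with radius in $[\rho_0,2\rho_0]$. It follows that $|N|\le K$ on $|z|\le\rho_0/2$. Cauchy's estimate gives $|N'(0)|\le K/\rho_0$. $\square$

\medskip
{\em Comparing two laws:}
Consider laws $P_1,P_2$ with effects $\psi_1,\psi_2$ and $\delta=\psi_1-\psi_2\ne0$, and index their transforms accordingly. Subtracting the two versions of (\ref{factor}) and multiplying by $L_2/\delta$ gives
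\begin{equation}\label{compare}
L_2M_{X,1}=H_1N+\mathcal{E}/\delta,\qquad N=(L_1W_2-L_2W_1)/\delta,
\end{equation}
where
\[
\mathcal{E}=L_2\{M_{Y,1}-M_{Y,2}-\psi_2(M_{X,1}-M_{X,2})\}+(M_2-M_1)W_2 .
\]
The function $N$ is entire. When $|\Delta|\le1$ under both laws, $|\mathcal{E}(z)|\le4e^{|z|}d_T(P_1,P_2)$ for $|z|\le T$.

We will apply this to sequences of pairs. The joint laws of $(\eta,\Delta,\omega(C),X)$ are tight and have uniformly bounded exponential moments. Along a subsequence they converge weakly, the effects converge, and all transforms converge locally uniformly. The independence of $\eta$ and $(\Delta,\omega(C))$, the condition $E(\eta)=0$, the tail condition, $0\le X\le1$ and (\ref{rs}) all pass to the limit.

Suppose that the limiting transforms satisfy $L_2M_{X,1}=H_1N$ for an entire function $N$. Because $0\le X\le1$, we have $|M_{X,1}(z)|\le H_1(x)L_1(x)$. Also $N'(0)=E_1(X\eta)+E_1(X\Delta)+E_1(X)E_2(\Delta)$. Therefore
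\begin{equation}\label{Nfacts}
|H_1(z)N(z)|\le e^{2r|x|}H_1(x),\qquad |N'(0)|\ge s-2r .
\end{equation}

\medskip
{\em Proof of the upper bounds in Theorem \ref{thm:main}:}
For (a), let $r=c_1s^{3/2}$. We claim that there is an integer $T$ such that
\begin{equation}\label{lip}
|\psi_1-\psi_2|\le T\,d_T(P_1,P_2)\qquad\text{for all }P_1,P_2\in\cP_b(r,s).
\end{equation}
Otherwise, for each integer $T$ there is a pair violating (\ref{lip}). We allow $\tilde g$ and the dimension of $C$ to vary with $T$, so that the resulting $T$ will depend only on $s$. Along this sequence, $\mathcal{E}/\delta\to0$ locally uniformly. Pass to a subsequence as above.

By (\ref{compare}), the functions $N$ converge uniformly on every circle on which the limit of $H_1$ has no zero. There are arbitrarily large such circles. By the maximum principle, the functions $N$ converge locally uniformly to an entire function, even if $\delta\to0$. The limit satisfies $L_2M_{X,1}=H_1N$, and hence (\ref{Nfacts}). Lemma \ref{lem:bern} now gives
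\[
s\le2r+K(2r)^{2/3}\le Kc_1^{2/3}s,
\]
which is impossible for small $c_1$. This proves (\ref{lip}), which then also holds for all smaller $r$.

By Cauchy's formula, the supremum of $|\hat M_Y-M_Y|$ on $|t|\le T$ is at most twice its mean on $|t|=2T$. At each point of that circle, $\hat M_Y$ has variance at most $E(e^{4T|R|})/n$, by (\ref{bounds}). The same holds for $\hat M$ and $\hat M_X$. The triangle inequality gives
\begin{equation}\label{emp}
E\{d_T(\hat P,P)\}\le K(T)\,n^{-1/2},
\end{equation}
and this bound is valid for sub-Gaussian noise too. Combining (\ref{lip}) and (\ref{emp}) proves (a).

For (c), suppose that for every integer $T$, inequality (\ref{lip}) fails on the class with $|\Delta|\le1$ and $E|\Delta|\le1/T$. The same argument applies, and both limiting laws have $\Delta=0$. Thus (\ref{Nfacts}) holds with $r=0$. Lemma \ref{lem:bern} with $b\downarrow0$ gives $N'(0)=0$, a contradiction. $\square$

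\medskip
{\em Proof of Theorem \ref{thm:gauss}(a):}
We claim that for some $J$,
\begin{equation}\label{rel}
\max_{k\le j\le J}|\kappa_j(X)|\ge1/J\qquad\text{for all }P\in\cP_g(s,s).
\end{equation}
Otherwise, a subsequence of counterexamples has a limit with $\kappa_j(X)=0$ for all $j\ge k$. For this limit, $M_X/M$ is real analytic on the real line and hence equals a polynomial. It takes values in $[0,1]$, so it is constant. But its derivative at zero is $\Cov(\eta,X)+\Cov(\Delta,X)$, which has absolute value at least $s/2$. This proves (\ref{rel}).

On $|t|\le1/(2r)$ we have $|L-1|\le e^{1/2}-1<1$ and $|W|\le2e^{1/2}$. By (\ref{factor}) and Cauchy's estimate,
\[
|\kappa_j(Y)-\psi^*\kappa_j(X)|=|(W/L)^{(j)}(0)|\le Kj!\,(2r)^j .
\]
The cumulants in (\ref{cum}) are polynomials in finitely many uniformly bounded moments, whose sample versions have variance $O(1/n)$. Outside an event of probability $O(1/n)$, all these sample moments are within a small fixed distance of their means. There the errors of the sample cumulants are bounded by a multiple of those of the moments, and the denominator of (\ref{cum}) is at least $1/(2J)^2$. By the Cauchy--Schwarz inequality, we then have
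\[
|\hat\psi_{k,J}-\psi^*|\le2J\sum_{j=k}^J|\hat\kappa_j(Y)-\psi^*\hat\kappa_j(X)| .
\]
On the exceptional event the error is at most 2. Taking expectations completes the proof. $\square$

\medskip
{\em Proof of the upper bound in Theorem \ref{thm:gauss}(b):}
Let $\delta^*$ be the limit, as $\epsilon\downarrow0$, of the supremum of $|\psi_1-\psi_2|$ over pairs in $\cP_g(r,s)$ with $d_1(P_1,P_2)\le\epsilon$. By (\ref{emp}), $\cR_\infty\le\delta^*$. Suppose that $\delta^*>0$, and take pairs with $d_1\to0$ and $|\delta|\to\delta^*$. In the limit, (\ref{compare}) holds with $\mathcal{E}=0$ on the unit disc, and hence everywhere. So (\ref{Nfacts}) holds, and the formula for $N$ in (\ref{compare}) gives $|N(z)|\le4e^{2r|x|}/\delta^*$.

Put $u(z)=\log|N\{z/(2r)\}|$ and $A=3+\log(4/\delta^*)$. Then $u\le|x|$ on the real line and $u\le2A$ on $|z|=A$. On the upper half of the disc $|z|<A$, the function
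\[
\mathrm{Re}\Big\{z+\frac{2i}{\pi}z\log\frac zA\Big\}=x\Big(1-\frac2\pi\arg z\Big)+\frac2\pi y\log\frac{A}{|z|}
\]
is harmonic and non-negative, and equals $|x|$ on the diameter. Adding $2A$ times the harmonic measure of the semicircle gives a majorant of $u$. That harmonic measure is at most $K|z|/A$ for $|z|\le1$. The lower half-disc is treated likewise. Therefore $u(z)\le|z|\{K+\log(A/|z|)\}$ for $|z|\le1$, and so $u\le K$ on $|z|=1/\log A$.

Cauchy's estimate and (\ref{Nfacts}) give $s-2r\le Kr\log A$. As $\log A\ge1$, this implies $A\ge\exp(cs/r)$, which is the stated bound. $\square$

\medskip
{\em Proof of the upper bound in Proposition \ref{prop:exp}:}
The sample covariances are uniformly consistent. Moreover, $|\Cov(R,Y-\psi^*X)|=|\Cov\{\Delta,\omega(C)\}|\le2r$ and $|\Cov(R,X)|\ge s-r/2\ge s/2$. $\square$

\section*{Appendix B: Lower Bounds}

For the lower bound in Theorem \ref{thm:main}(a) and (c), take $\Delta=0$, $\eta=\pm1$ with equal probabilities, $X=(1+\eta)/2$, and $Y=\pm1$ with conditional mean $\psi^*X$. For $\psi^*=0$ and $\psi^*=1/(2\sqrt n)$, the Kullback--Leibler divergence between the laws of the sample is at most $1/4$. Le Cam's two-point bound gives the result.

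The other lower bounds use mixtures over fine partitions of the covariate space, as in Robins and Ritov (1997). We write $\|\mu\|$ for total variation and $*$ for convolution. The transform of $\mu$ is $\int e^{zv}\mu(dv)$.

\begin{lemma}\label{lem:mix} {\em Confounding that imitates an exposure effect}\\
Let $r\le s$, and let $f$ be a noise density permitted in one of the three classes $\cP$. Let $G$ be a probability measure and $\mu$ a finite signed measure of total mass zero, both on $[-r,r]$. If
\[
|\mu*f|\le G*f\qquad\text{and}\qquad\int v\,\mu(dv)\ge7s,
\]
then $\cR_n(\cP)\ge1/\{2(1+\|\mu\|)\}$ for every $n$, even when $f$ is known.
\end{lemma}

{\em Proof:}
Let $G_1=(G+|\mu|/\|\mu\|)/2$ and let $w$ be the density of $\mu/2$ with respect to $G_1$, so that $|w|\le\|\mu\|$. For independent $\Delta\sim G_1$ and $\eta\sim f$, put $R=\Delta+\eta$ and $\bar w(R)=E\{w(\Delta)\mid R\}$. Then $\bar w=(\mu*f)/(2G_1*f)$ lies in $[-1,1]$. Moreover,
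\begin{equation}\label{strength}
\Cov\{\eta,\bar w(R)\}=\Cov\{\Delta,w(\Delta)\}-\Cov\{\Delta,\bar w(R)\}\ge 7s/2-r>2s .
\end{equation}
Set $F=(1+\bar w)/2$ and $\delta=1/(1+\|\mu\|)$.

Let $C$ be uniform on the unit cube, divided into $J$ cells of equal probability. Let $\Delta=g(C)-\tilde g(C)$ be constant on cells, with values drawn independently from $G_1$. Given $(Z,C)$, let $X\in\{0,1\}$ and $Y\in\{-1,1\}$ be independent, with $X$ having mean $F(R)$. Consider two choices for the conditional mean of $Y$:
\[
\delta\{1+w(\Delta)\}/2\qquad\text{and}\qquad\delta F(R).
\]
The first satisfies (\ref{model}) with $\psi^*=0$. The second satisfies it with $\psi^*=\delta$ and $\omega=0$. By (\ref{strength}) and the law of large numbers over cells, both laws belong to $\cP$ with probability tending to one as $J\to\infty$.

Now average over the cell values, and condition on the $n$ sampled covariates. If these lie in distinct cells, the triples $(R_i,X_i,Y_i)$ are independent. Under both choices, $R_i$ has density $G_1*f$ and, given $R_i$, the variables $X_i$ and $Y_i$ are independent with means $F(R_i)$ and $\delta F(R_i)$. The two mixtures therefore differ by at most $n^2/J$ in total variation. Estimators may be restricted to $[0,\delta]$, and letting $J\to\infty$ gives $\cR_n\ge\delta/2$. $\square$

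\medskip
{\em Proof of Theorem \ref{thm:main}(b):}
Fix $0<\lambda\le1/10$, and let $\alpha=1/(1-\lambda)$ and $m=\lceil64/\lambda\rceil$. Let $\theta\in[0,\pi/2]$ denote the angle between $z$ and the real line. We first construct $f$ and $\mu$ on a convenient scale.

{\em Step 1: a sine-like function of order below one.} Let $E_\alpha(w)=\sum_{k\ge0}w^k/\Gamma(1+\alpha k)$ be the Mittag-Leffler function, and put $S(z)=\{E_\alpha(iz)-E_\alpha(-iz)\}/(2i)$. This function is entire, odd and real on the real line, and $S'(0)=1/\Gamma(1+\alpha)\ge1/2$. We claim that
\begin{equation}\label{ML}
|S(z)|\le K\exp\{2|z|^{1-\lambda}(\lambda+\sin\theta)\}.
\end{equation}
For $|z|\le2$ this follows from the series. For $|w|\ge2$, Hankel's representation (Gorenflo et al., 2014, Chapter 3) states that
\[
E_\alpha(w)=\frac1{2\pi i}\int\frac{e^\zeta\zeta^{\alpha-1}}{\zeta^\alpha-w}\,d\zeta+\frac1\alpha\exp(w^{1/\alpha})\,1\{|\arg w|<\alpha\varphi\}.
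\]
Here $\pi/2<\varphi<\pi/\alpha$, and the contour consists of the rays $\arg\zeta=\pm\varphi$, $|\zeta|\ge1$, joined by the arc of the unit circle through 1. Choose $\varphi\in\{0.6\pi,0.8\pi\}$ so that $\alpha\varphi$ differs from $|\arg w|$ by at least $\pi/10$. Then $|\zeta^\alpha-w|\ge c|\zeta|^\alpha$ on the contour, and the integral is bounded by $K$. For $w=\pm iz$ we have $|\arg w|\ge\pi/2-\theta$, so that
\[
\cos\{(1-\lambda)\arg w\}\le\lambda\pi/2+\theta\le2(\lambda+\sin\theta).
\]
This proves (\ref{ML}).

{\em Step 2: the noise.} Let $f$ be the density of
\[
\sum_{j\ge1}\sum_{l=1}^m j^{-\alpha}U_{jl},
\]
where the $U_{jl}$ are independent and uniform on $[-1,1]$. This density is even, log-concave and supported in $[-m/\lambda,m/\lambda]$. Its transform is $H(z)=\prod_jh(z/j^\alpha)^m$, with $h(z)=\sinh(z)/z$. From $\sinh^2x\ge x^2(1+x^2/3)$ and $\sin^2y\le y^2/(1+y^2/3)$ we obtain
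\[
\frac{|h(z)|^2}{h(x)^2}=\frac{x^2+x^2\sin^2y/\sinh^2x}{|z|^2}\le\frac{x^2+y^2/(1+|z|^2/3)}{|z|^2}=\frac{3+x^2}{3+|z|^2}.
\]
Consequently
\[
|H(z)|\le H(x)\,\Pi(z)^m,\qquad \Pi(z)=\prod_{j\ge1}\Big(1+\frac{y^2}{3j^{2\alpha}+x^2}\Big)^{-1/2}.
\]
For $|z|\ge1$, at least $|z|^{1-\lambda}/2$ indices satisfy $j^\alpha\le|z|$. Each contributes a factor of at most $\exp(-\sin^2\theta/8)$ to $\Pi$. Thus $\Pi(z)^{m/2}\le\exp(-2|z|^{1-\lambda}\sin^2\theta/\lambda)$. Also
\[
2\lambda+2\sin\theta\le3\lambda+\sin^2\theta/\lambda\le3\lambda\cos^2\theta+2\sin^2\theta/\lambda .
\]
With (\ref{ML}), this gives
\begin{equation}\label{half1}
|S(z)|\,\Pi(z)^{m/2}\le Ke^{3\lambda|x|},
\end{equation}
which is also true for $|z|<1$.

Let $\Lambda=\log H$, $\sigma_x^2=\Lambda''(x)$ and $V=\sum_j(3j^{2\alpha}+x^2)^{-1}$. Since $(\log h)''(x)\le\min(1,x^{-2})\le4/(3+x^2)$, we have $\sigma_x^2\le4mV$. Further, $\Pi(z)^{m/2}\le(1+Vy^2)^{-m/4}\le(1+mVy^2/4)^{-1}$. Hence
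\begin{equation}\label{half2}
\int\Pi(x+iy)^{m/2}\,dy\le K/\sigma_x .
\end{equation}

{\em Step 3: the signed measure.} Choose $J$ with $m\sum_{j>J}j^{-\alpha}\le\lambda$, and let $B(z)=\prod_{j>J}h(z/j^\alpha)^m$. Then $|B(z)|\le e^{\lambda|x|}$, so $SB$ has exponential type at most $\lambda$. For $|y|\ge1$, Step 2 shows that $|B(iy)|\le\exp\{-m(|y|^{1-\lambda}/2-J)/8\}$. Since $m\ge640$, it follows from (\ref{ML}) that $SB$ is square integrable on the imaginary axis. By the Paley--Wiener theorem, $SB$ is the transform of a measure $\mu$ with a square integrable density on $[-\lambda,\lambda]$. This measure is real and odd. It has total mass zero and first moment $S'(0)\ge1/2$.

{\em Step 4: domination.} Invert the transform $SBH$ along the line $\mathrm{Re}\,z=x$. By (\ref{half1}) and (\ref{half2}),
\[
|\mu*f(u)|\le Ke^{4\lambda|x|-xu}H(x)/\sigma_x\qquad\text{for all real }x,u .
\]
A log-concave density with variance $\sigma^2$ is at least $1/(8\sigma)$ at its mean (Lov\'asz and Vempala, 2007, Lemma 5.5). Apply this to $v\mapsto e^{xv}f(v)/H(x)$, which has mean $\Lambda'(x)$ and variance $\sigma_x^2$. We obtain
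\[
|\mu*f(u)|\le Ke^{4\lambda|x|-x(u-v)}f(v),\qquad v=\Lambda'(x).
\]
As $x$ varies, $v$ ranges over the interior of the support of $f$, and it has the sign of $x$.

If $u\ge4\lambda$ lies in the support of $\mu*f$, take $v=u-4\lambda$; the exponent is then zero. If $0\le u<4\lambda$, take $v=u$. Then $0\le x\le1$, because $\Lambda'(1)\ge m(\coth1-1)>4\lambda$. Negative $u$ are covered by symmetry. Thus $|\mu*f|\le K_1\,G*f$, where $G$ is uniform on $\{-4\lambda,0,4\lambda\}$ and $K_1$ is an absolute constant.

{\em Step 5: rescaling.} Replace $\mu$ by $\mu/K_1$, and contract the real line by the factor $\lambda/m$, which lies between $\lambda^2/65$ and $\lambda^2/64$. The noise now lies in $[-1,1]$. The measures $G$ and $\mu$ are supported in $[-\lambda^3,\lambda^3]$, and $\mu$ has first moment at least $\lambda^2/(130K_1)$. Choose $\lambda^2=910K_1s$. For $s\le s_0$ we have $\lambda\le1/10$ and $\lambda^3\le s$. Lemma \ref{lem:mix} then applies whenever $r\ge\lambda^3=(910K_1)^{3/2}s^{3/2}$. $\square$

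\medskip
{\em Proof of the lower bound in Theorem \ref{thm:gauss}(b):}
We use polynomials bounded by $e^{r|x|/2}$ whose slope at zero grows like the logarithm of the degree. This growth is known from weighted approximation theory (Nevai and Totik, 1986). We give a direct construction, based on a generating function of Meixner--Pollaczek type.

Let $\gamma=r/\pi$ and $J\ge2$. For $|w|<1$, expand
\[
\sin\Big(\gamma z\log\frac{1+w}{1-w}\Big)=\sum_{k\ge1}p_k(z)w^k .
\]
Each $p_k$ is a real odd polynomial of degree at most $k$. Put
\[
p(z)=\sum_{k<J}(1-k/J)(1-1/J)^kp_k(z).
\]
This is the average of the generating function over $|w|=1-1/J$ against the Fej\'er kernel. On that circle, the logarithm has imaginary part at most $\pi/2$ and real part at most $\log(2J)$ in absolute value. Hence
\begin{equation}\label{poly}
|p(z)|\le\exp\{r|x|/2+\gamma\log(2J)|y|\}.
\end{equation}
Furthermore,
\[
p'(0)=\gamma\sum_{k<J,\ k\ \mathrm{odd}}\frac2k\Big(1-\frac kJ\Big)\Big(1-\frac1J\Big)^k\ge cr\log J .
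\]
Take $J=\lceil\exp(K_2s/r)\rceil$, with $K_2$ so large that $p'(0)\ge112s$. For $s\le s_0$ we have $\gamma\log(2J)\le1$.

Let $N(z)=p(z)\,h\{rz/(2J)\}^J$, which has exponential type at most $r/2$. By (\ref{poly}), $|p|\le10J$ on $|z|=1/\gamma$. The maximum principle then gives $|p(iy)|\le10J\max(1,\gamma|y|)^{J-1}$, so that
\[
|N(iy)|\le10J^J\min\{1,2J/(r|y|)\}.
\]
By the Paley--Wiener theorem, $N$ is the transform of a real measure $\mu$ on $[-r/2,r/2]$, with total mass zero and first moment $p'(0)$. Plancherel's identity and the Cauchy--Schwarz inequality give $\|\mu\|\le KJ^{J+1}$.

Let $f$ be the standard normal density and let $G$ be uniform on $\{-r,r\}$. By (\ref{poly}), $|N(z)|\le e^{r|x|+|y|}$. Inverting $N(z)e^{z^2/2}$ along $\mathrm{Re}\,z=u$ gives
\[
|\mu*f(u)|\le f(u)\int|N(u+iy)|f(y)\,dy\le4f(u)e^{r|u|}\le16\,G*f(u).
\]
Lemma \ref{lem:mix}, applied to $\mu/16$, yields $\cR_\infty\ge cJ^{-J-1}$. Since $s/r\ge1$, this is at least $\exp\{-\exp(c_3s/r)\}$ for a suitable $c_3$. $\square$

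\medskip
{\em Proof of the lower bound in Proposition \ref{prop:exp}:}
Let $f(u)=e^{-|u|}/2$ and let $G$ be uniform on $\{-r,r\}$. Let $\mu$ have masses $\pm7s/(2r)$ at $\pm r$. Since $\log f$ is Lipschitz with constant one,
\[
|f(u-r)-f(u+r)|\le\tanh(r)\{f(u-r)+f(u+r)\}.
\]
Thus $|\mu*f|\le7s\,G*f\le G*f$. The first moment of $\mu$ is $7s$, and $\|\mu\|=7s/r$. Lemma \ref{lem:mix} gives $\cR_\infty\ge r/\{2(r+7s)\}\ge r/(16s)$. $\square$

\end{document}
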